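# A short proof of posterior concentration rates for semi-Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the posterior concentration theorem of Barbu, Gayraud, Limnios and Votsi for semi-Markov kernels in continuous time and on a general state space. The least favorable pairs and randomized tests of the original proof are replaced by one explicit product of block averages. The moments of order $1$ and $-1$ of this product are bounded by elementary algebra, and the Cauchy–Schwarz inequality transfers these bounds to the posterior. The hypotheses are not strengthened, and the conclusion is a finite-sample inequality with explicit constants.

## 1 Introduction

A semi-Markov process (SMP) visits its states according to a Markov chain and stays in each of them for a random time with arbitrary law; see [10] for the theory and its uses. The dynamics are described by the semi-Markov kernel (SMK). Barbu, Gayraud, Limnios and Votsi [2, Theorem 1] gave conditions under which the posterior distribution of the SMK density concentrates around the true density at a prescribed rate.

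Their proof follows the testing approach, developed for i.i.d. data in [6] (see also [12]) and for dependent data in [7]. The difficult step is to separate the true kernel from a whole Hellinger ball. For Markov chains, Ghosal and van der Vaart [7] quote this step from the work of Birgé; see [4], the refinements in [5], and the account in [8, Appendix D]. In [2], Birgé's construction is adapted to SMPs. It uses a least favorable pair on a spherical arc, randomly selected transitions, and a splitting of the state space. One part of the space is handled by a theorem of [5], and the other by a four-term decomposition and an optimization.

A second approach, due to Walker [13] and to Walker, Lijoi and Prünster [14], bounds the square root of the integrated likelihood ratio. Xing [15, Proposition 5] obtained fractional-moment bounds of this kind for Markov chains whose one-step transition densities all lie between two multiples of a fixed function. This does not cover [2], where only iterates of the embedded chain are bounded and no such bound is placed on the sojourn times.

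The aim of this paper is to prove the theorem of [2] directly. We use the function
$$\Psi=\frac{2\sqrt{q_0}}{\sqrt{q_0}+\sqrt{q_1}},$$
where $q_0$ is the true density and $q_1$ is the center of a ball of alternatives. Its mean is below one near $q_1$, and the mean of $1/\Psi$ under $q_0$ is also below one. Both properties survive averaging over a block of transitions, and both multiply across blocks. This removes the least favorable pair, the splitting and the randomization. Cauchy–Schwarz then gives a square-root bound, so no tests have to be built or combined.

Several ingredients come from earlier work. The function $1-\Psi$ is the score used for $\rho$-estimation by Baraud and Birgé [1]. The completion of a square that bounds its mean appears, with a normalized midpoint, in Modak, Balakrishnan and Suresh [11, proof of Theorem 4]. These works add up scores of independent observations and then need a deviation inequality. Here the exact formula for the mean of $1/\Psi$ makes that step unnecessary. The blocks are those of [2, 4], the summation of square roots is that of [13, 14, 15], and the lower bound on the posterior denominator is the standard one, as in [2, 12]. Our contribution is the two-sided moment bound for a product of block averages, and the short proof that results. No theorem from these papers is used.

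Section 2 sets up the model. Section 3 introduces the statistic and states its properties. Section 4 states the theorem and compares its hypotheses with those of [2]. Section 5 contains the proofs.

## 2 The semi-Markov framework and objectives

### 2.1 Semi-Markov processes

Let $(E,\mathcal E)$ be a measurable space and $\nu$ a $\sigma$-finite measure on $E\times\mathbb R^+$. An *SMK density* is a measurable function $q:(x,y,t)\mapsto q_x(y,t)\in[0,\infty)$ with $\int q_x\,d\nu=1$ for every $x\in E$.

Write $J_i$ for the successive states and $S_i$ for the jump times, and put $X_0=S_0$ and $X_i=S_i-S_{i-1}$. The observation is $\mathcal H_n=(J_i,S_i)_{0\le i\le n}$. Under $\mathbb P_q$, the pair $(J_{i+1},X_{i+1})$ has conditional density $q_{J_i}$ given $\mathcal H_i$. Thus $(J_i)$ is a Markov chain, whose $u$-step transition kernel we denote by $P_q^{(u)}$. The likelihood is
$$\mathcal L_n(q)=\tilde\rho_q(J_0,S_0)\prod_{i=1}^n q_{J_{i-1}}(J_i,X_i),$$
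where $\tilde\rho_q$ is the initial density. In [2] this is the stationary density. Here it may be arbitrary, and it may or may not depend on $q$. The index $0$ refers to the true density $q_0=(q_{x;0})_{x\in E}$.

### 2.2 Objectives

For probability densities $p,p'$ with respect to $\nu$, SMK densities $q,q'$, and a measure $\mu$ on $E$, set
$$h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2d\nu=1-\int\sqrt{pp'}\,d\nu,\qquad d_\mu^2(q,q')=\int_E h^2(q_x,q'_x)\,\mu(dx).$$

Let $\mathcal Q$ be a set of SMK densities containing $q_0$, let $\Pi_n$ be a prior on $\mathcal Q$, and let $\mathcal Q_n\subset\mathcal Q$. Put
$$B_d(q_0,\epsilon)=\{q\in\mathcal Q:d(q_0,q)\le\epsilon\},\qquad B_{d,n}(q_0,\epsilon)=B_d(q_0,\epsilon)\cap\mathcal Q_n.$$
As usual, $\mathcal Q_n$ and the balls are taken to be measurable, and the likelihood to be jointly measurable.

The posterior is $\Pi_n^{\mathcal H_n}(C)=I(C)/I(\mathcal Q)$, where
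$$I(C)=\int_C R_q\,d\Pi_n(q),\qquad R_q=\frac{\mathcal L_n(q)}{\mathcal L_n(q_0)}.$$
It may be defined arbitrarily when $I(\mathcal Q)=0$. By Tonelli's theorem, every statistic $T\ge0$ satisfies
$$\mathbb E_0[T\,I(C)]\le\int_C\mathbb E_q[T]\,d\Pi_n(q).\tag{1}$$
Our objective is to bound the expected posterior mass outside a ball of radius $M\epsilon_n$ around $q_0$.

## 3 Separating hypotheses for semi-Markov processes

### 3.1 A robust statistic

The first assumption concerns only the embedded chain.

* **H1.** There are measures $\nu^*,\eta^*$ on $E$ and integers $k,l\ge1$ such that, for all $x\in E$ and $q\in\mathcal Q_n\cup\{q_0\}$,
$$\frac1k\sum_{u=1}^kP_q^{(u)}(x,\cdot)\ge\nu^*,\qquad P_q^{(l)}(x,\cdot)\le\eta^*.$$

Put $\kappa=k+l$. Both bounds hold from every starting point, so they remain valid after any number of preliminary steps. Hence
$$\nu^*\le\bar P_q(x,\cdot):=\frac1k\sum_{u=l}^{\kappa-1}P_q^{(u)}(x,\cdot)\le\eta^*.\tag{2}$$
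In particular $d_{\nu^*}\le\min(1,d_{\eta^*})$.

From now on $n\ge\kappa$. Cut the trajectory into $n_\kappa=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ blocks of $\kappa$ transitions. For a function $f_x(y,t)$, its average over the last $k$ transitions of block $i$ is
$$A_if=\frac1k\sum_{u=l}^{\kappa-1}f_{J_{i\kappa+u}}(J_{i\kappa+u+1},X_{i\kappa+u+1}),\qquad 0\le i<n_\kappa.$$
Given any SMK density $q_1$, define, with $0/0=0$,
$$\Psi_x=\frac{2\sqrt{q_{x;0}}}{\sqrt{q_{x;0}}+\sqrt{q_{x;1}}},\qquad T=\prod_{i=0}^{n_\kappa-1}A_i\Psi.\tag{3}$$

**Proposition 1.** *Under* **H1**, *$T>0$ holds $\mathbb P_0$-almost surely, and for every $q\in\mathcal Q_n$,*
$$\mathbb E_0[T^{-1}]\le\exp\Big(-\frac{n_\kappa}2d_{\nu^*}^2(q_0,q_1)\Big),\qquad
\mathbb E_q[T]\le\exp\Big(-\frac{n_\kappa}2d_{\nu^*}^2(q_0,q_1)+2n_\kappa d_{\eta^*}^2(q,q_1)\Big).$$

To pass from one ball to a shell around $q_0$, we need an entropy condition. Let $\epsilon_n>0$, and let $N(r,C,d)$ be the least number of $d$-balls of radius $r$, centered at SMK densities, that cover $C$.

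* **H2.** For some $\xi\in(0,1/5]$,
$$\sup_{\epsilon>\epsilon_n}\log N\big(\xi\epsilon,B_{d_{\nu^*},n}(q_0,\epsilon),d_{\eta^*}\big)\le n\epsilon_n^2.$$

**Corollary 1.** *Under* **H1** *and* **H2**, *for every $r>\epsilon_n$ the shell $\mathcal S_r=\{q\in\mathcal Q_n:r/2<d_{\nu^*}(q_0,q)\le r\}$ satisfies*
$$\mathbb E_0\sqrt{I(\mathcal S_r)}\le\exp\Big(n\epsilon_n^2-\frac{nr^2}{400\kappa}\Big).$$

### 3.2 Tests and particular cases

Although we do not need them, robust tests as in [2, Proposition 2] follow at once. Suppose that $d_{\nu^*}(q_0,q_1)\ge\epsilon$ and $\xi<1/2$, and reject $q_0$ when $T<1$. By Markov's inequality, the type I error is at most $e^{-n\epsilon^2/(4\kappa)}$. The type II error is at most $e^{-(1-4\xi^2)n\epsilon^2/(4\kappa)}$ for every $q\in\mathcal Q_n$ with $d_{\eta^*}(q,q_1)\le\xi\epsilon$.

Discrete time corresponds to a measure $\nu$ carried by $E\times\mathbb N$. When $E$ is finite, the upper bound in **H1** always holds with $l=1$ and $\eta^*$ the counting measure.

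## 4 Posterior concentration rates for semi-Markov kernels

The Kullback–Leibler neighborhood of [2] is
$$\mathcal U(q_0,\epsilon)=\big\{q\in\mathcal Q:\ \mathbb E_0[-\log R_q]\le n\epsilon^2,\ \operatorname{Var}_0(\log R_q)\le n\epsilon^2\big\}.$$

**Theorem 1.** *Assume* **H1**, **H2** *and, for some constant $c>0$,*

* **H3.** $\Pi_n(\mathcal U(q_0,\epsilon_n))>e^{-cn\epsilon_n^2}$,
* **H4.** $\Pi_n(\mathcal Q_n^\complement)\le e^{-2(c+1)n\epsilon_n^2}$.

*Then, for $n\ge\kappa$ and $M\ge10\sqrt{\kappa(c+2)}$,*
$$\mathbb E_0\,\Pi_n^{\mathcal H_n}\big(B^\complement_{d_{\nu^*}}(q_0,M\epsilon_n)\big)\le\frac2{n\epsilon_n^2}+3\sqrt2\,e^{-cn\epsilon_n^2/2}.\tag{4}$$
*In particular, if $n\epsilon_n^2\to\infty$, this posterior mass tends to $0$ in $L_1(\mathbb P_0)$.*

The following comments explain why this contains Theorem 1 of [2]. The supplementary claims in them are checked in Section 5.5, which plays no part in the proof of (4).

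* **Uniformity in H1.** The notation of [2] suppresses the dependence of $P^{(u)}$ on $q$. The assumption is applied there to $q_0$ for the type I error and to $q\in\mathcal Q_n$ for the type II error, which is how we have stated it.

* **The constant $\xi$.** In [2], **H2** is written for $\xi$ in $(0,1)$ and is used with the constant of Proposition 2 of that paper. Its proof requires $\xi^2<\lambda(1-3\lambda)/(8(1-\lambda)^2)$ for some $\lambda\in(0,1/4)$. Since $(1-\lambda)^2-8\lambda(1-3\lambda)=(1-5\lambda)^2$, this forces $\xi<1/8$. Our **H2** is therefore implied by theirs, whether theirs is imposed for that constant or for all $\xi$. Some restriction is necessary: the theorem is false if the entropy bound is assumed only for one $\xi>1/\sqrt2$.

* **The limit of $n\epsilon_n^2$.** The statement in [2] prints $n\epsilon_n^2\to0$. This is a misprint for $n\epsilon_n^2\to\infty$, since the final bound there contains a multiple of $1/(n\epsilon_n^2)$. In the stationary setting of [2], the conclusion also holds under the printed condition.

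* **The initial law.** The bound (4) needs neither stationarity nor Assumptions A1–A3 of [2]. The convergence remains true if the initial factor is dropped from the posterior, as suggested in [2], whether or not it is kept in the definition of $\mathcal U$.

## 5 Proofs

### 5.1 Proof of Proposition 1

We use the following one-step bounds, proved in Section 5.2.

**Lemma 1.** *Let $p_0,p_1,p$ be probability densities with respect to $\nu$, and let $\Psi=2\sqrt{p_0}/(\sqrt{p_0}+\sqrt{p_1})$, with $0/0=0$. Then*
$$\int_{\{p_0>0\}}\Psi^{-1}p_0\,d\nu=1-\tfrac12h^2(p_0,p_1),\qquad\int\Psi p\,d\nu\le1-\tfrac12h^2(p_0,p_1)+2h^2(p,p_1).$$

For measurable $f\ge0$, the Markov property gives
$$\mathbb E_q[A_if\mid\mathcal H_{i\kappa}]=\int_E\bar P_q(J_{i\kappa},dx)\int f_x\,q_x\,d\nu.$$
Take $f=\Psi$ and apply Lemma 1 at each $x$. Using the lower bound of (2) on the negative term and the upper bound on the positive term, we get
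$$\mathbb E_q[A_i\Psi\mid\mathcal H_{i\kappa}]\le1-\tfrac12d_{\nu^*}^2(q_0,q_1)+2d_{\eta^*}^2(q,q_1).$$
Under $\mathbb P_0$, the function $\Psi$ is almost surely positive at every observed transition, so $T>0$. Convexity of $v\mapsto1/v$ gives $(A_i\Psi)^{-1}\le A_i(\Psi^{-1})$. Hence, by Lemma 1 and (2) again,
$$\mathbb E_0[(A_i\Psi)^{-1}\mid\mathcal H_{i\kappa}]\le1-\tfrac12d_{\nu^*}^2(q_0,q_1).$$
Since $A_i\Psi$ is a function of $\mathcal H_{(i+1)\kappa}$, successive conditioning and $1+v\le e^v$ give both claims. $\square$

### 5.2 Proof of Lemma 1

Put $a=\sqrt{p_0}$, $b=\sqrt{p_1}$, $s=\sqrt p$ and $m=(a+b)/2$. Then
$$\int am\,d\nu=\int bm\,d\nu=1-\tfrac12h^2(p_0,p_1).$$
On $\{a>0\}$ we have $\Psi^{-1}p_0=am$, which proves the identity.

On $\{m>0\}$ we have $\Psi=2-b/m$ and $s^2/m\ge2s-m$, so
$$\Psi s^2\le2s^2-2bs+bm.$$
On $\{m=0\}$ this reads $0\le2s^2$, which also holds. Integrating and using $\int(s^2-bs)\,d\nu=h^2(p,p_1)$ proves the inequality. $\square$

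### 5.3 Proof of Corollary 1

By **H2**, the shell $\mathcal S_r$ can be partitioned into at most $e^{n\epsilon_n^2}$ nonempty measurable sets, each contained in a $d_{\eta^*}$-ball of radius $r/5$. Let $C$ be one of them, $q_1$ the center of its ball, and $T$ the statistic (3).

Since $d_{\nu^*}\le d_{\eta^*}$, the triangle inequality gives $d_{\nu^*}(q_0,q_1)\ge r/2-r/5=3r/10$. By Cauchy–Schwarz, (1) and Proposition 1,
$$\Big(\mathbb E_0\sqrt{I(C)}\Big)^2\le\mathbb E_0[T^{-1}]\;\mathbb E_0[T\,I(C)]\le\exp\Big(-n_\kappa\frac{9r^2}{100}+2n_\kappa\frac{r^2}{25}\Big)=e^{-n_\kappa r^2/100}.$$
Take square roots and sum over the sets $C$. The result follows from the subadditivity of the square root and $n_\kappa\ge n/(2\kappa)$. $\square$

### 5.4 Proof of Theorem 1

Write $\tau=n\epsilon_n^2$, $\mathcal U=\mathcal U(q_0,\epsilon_n)$ and $F=B^\complement_{d_{\nu^*}}(q_0,M\epsilon_n)$. We may assume $\tau\ge1$, since otherwise (4) is trivial.

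**Step 1: the denominator.** For $q\in\mathcal U$, Chebyshev's inequality gives $\mathbb P_0(R_q<e^{-2\tau})\le1/\tau$. So the random set $\{q\in\mathcal U:R_q<e^{-2\tau}\}$ has expected prior mass at most $\Pi_n(\mathcal U)/\tau$. By Markov's inequality, its mass exceeds $\Pi_n(\mathcal U)/2$ with probability at most $2/\tau$. Outside that event, **H3** yields
$$I(\mathcal Q)\ge\tfrac12e^{-2\tau}\,\Pi_n(\mathcal U)\ge\tfrac12e^{-(c+2)\tau}.\tag{5}$$

**Step 2: the numerator.** The set $F$ is covered by $\mathcal Q_n^\complement$ and the shells $\mathcal S_{r_j}$ with $r_j=2^jM\epsilon_n$, $j\ge1$. Jensen's inequality, (1) with $T=1$, and **H4** give
$$\mathbb E_0\sqrt{I(\mathcal Q_n^\complement)}\le e^{-(c+1)\tau}.$$
By the choice of $M$,
$$\frac{nr_j^2}{400\kappa}-\tau\ge4^{j-1}(c+2)\tau-\tau\ge j(c+1)\tau.$$
Corollary 1 therefore gives
$$\mathbb E_0\sqrt{I(F)}\le e^{-(c+1)\tau}+\sum_{j\ge1}e^{-j(c+1)\tau}\le3e^{-(c+1)\tau}.\tag{6}$$

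**Step 3: conclusion.** A probability is at most its square root. On the event (5) we thus have $\Pi_n^{\mathcal H_n}(F)\le\sqrt2\,e^{(c+2)\tau/2}\sqrt{I(F)}$, and elsewhere we bound it by $1$. By (6),
$$\mathbb E_0\,\Pi_n^{\mathcal H_n}(F)\le\frac2\tau+\sqrt2\,e^{(c+2)\tau/2}\cdot3e^{-(c+1)\tau}=\frac2\tau+3\sqrt2\,e^{-c\tau/2}.\qquad\square$$

### 5.5 Proof of the comments on Theorem 1

We keep the notation $\tau$ and $\mathcal U$.

**Dropping the initial factor.** Let $R'_q$ be the product of the transition ratios alone. It is the likelihood ratio of the model in which every process starts from $\tilde\rho_0$, so (1) and Step 2 apply to it unchanged. If $\mathcal U$ is defined through $R'_q$, so does Step 1.

Suppose instead that $\mathcal U$ is defined through $R_q=R'_q\,(\tilde\rho_q/\tilde\rho_0)(J_0,S_0)$. The last factor has $\mathbb P_0$-mean at most $1$. For $q\in\mathcal U$ and $z>0$, the inequalities of Chebyshev and Markov give
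$$\mathbb P_0(R'_q<e^{-\tau-z})\le\mathbb P_0(R_q<e^{-\tau-z/2})+e^{-z/2}\le4\tau/z^2+e^{-z/2}.\tag{7}$$
Taking $z=\tau$ yields (4) with $8/\tau+2e^{-\tau/2}$ in place of $2/\tau$.

**The case $\tau\to0$.** Suppose the true embedded chain starts from its stationary law $\rho_0$. Then $\rho_0=\rho_0\bar P_0\ge\nu^*$ by (2). The Kullback–Leibler divergence dominates $2h^2$, so its chain rule gives
$$\mathbb E_0[-\log R_q]\ge2n\,d_{\nu^*}^2(q_0,q).$$
Hence $\mathcal U\subset B_{d_{\nu^*}}(q_0,\epsilon_n)$. By (1) and **H3**, $\mathbb E_0I(\mathcal U^\complement)\le1-e^{-c\tau}\le c\tau$. Running Step 1 with the threshold $e^{-\tau-z}$, for a fixed $z>0$, we obtain
$$\mathbb E_0\,\Pi_n^{\mathcal H_n}(\mathcal U^\complement)\le2\tau/z^2+2c\tau\,e^{(c+1)\tau+z}\longrightarrow0.$$
If the initial factor is dropped from the posterior only, use (7) and let $z\to\infty$ after $n\to\infty$.

**Failure for $\xi>1/\sqrt2$.** We use randomly placed spikes, a device also used for the testing lower bounds in [3] and [11, Section 4], together with Le Cam's idea of comparing $q_0$ with a mixture of alternatives [9].

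Let $E$ be a single point and $\nu$ the Lebesgue measure. Under the stationary law, $X_0,\dots,X_n$ are i.i.d. with density $q$, and **H1** holds with $d_{\nu^*}=d_{\eta^*}=h$. For $n\ge2$, put $\delta=\epsilon_n=n^{-1/4}$ and divide $[0,\delta]$ into $n^3$ equal intervals. Let $\mathcal Q_n$ consist of
$$q_0=\mathbf 1_{[0,1]},\qquad q_*=\frac{\mathbf 1_{(\delta,1]}}{1-\delta},\qquad q_G=n\mathbf 1_G+\mathbf 1_{(\delta,1]},$$
where $G$ ranges over the unions of $n^2$ of these intervals, and let $\mathcal Q=\bigcup_n\mathcal Q_n$. The prior gives mass $1/2$ to $q_0$ and spreads the rest uniformly over the $q_G$. Then **H3** and **H4** hold with $c=1$. Moreover,
$$h^2(q_0,q_G)=\delta(1-n^{-1/2}),\qquad h^2(q_*,q_0)=h^2(q_*,q_G)=1-\sqrt{1-\delta}\sim\delta/2.$$

Fix $\xi>1/\sqrt2$ and take $n$ large. If $B_{h,n}(q_0,\epsilon)$ contains no $q_G$, it has at most two points. Otherwise it lies in the ball of radius $\xi\epsilon$ around $q_*$. So the entropy bound holds with this $\xi$.

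If $v$ of the $n+1$ observations fall in $[0,\delta]$, the average of $R_{q_G}$ over $G$ is at least
$$n^v\prod_{i=0}^{v-1}\frac{n^2-i}{n^3-i}\ge\prod_{i=0}^{n}\Big(1-\frac i{n^2}\Big)\ge1-\frac{n+1}{2n}\ge\frac14.$$
The densities $q_G$ therefore keep total posterior mass at least $1/5$ almost surely, although $h(q_0,q_G)/\epsilon_n\to\infty$. $\square$
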